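\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\dep}{\mathfrak{D}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xb}{\mathbb{X}}
\newcommand{\Yb}{\mathbb{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimax estimation of dependence coefficients\\ of block-rescaled covariance matrices}
\author{Claude}
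\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating the block-rescaled Bures--Wasserstein dependence coefficient of two Gaussian vectors of equal size, for every sample size $n$ and every total dimension $d$, with no restriction on the covariance matrix. The point $d=n$, where the empirical spectrum of independent blocks follows an arcsine law, is a phase transition: the rate is parametric up to $d-n\asymp n^{1/3}(\log n)^{2/3}$, and it is $1/\log n$ when $d/n$ converges in $(1,2]$. For every monotone coefficient of the canonical correlations, and for blocks of any sizes at least proportional to $n$, we also find the exact limit of the minimax risk. For equal blocks it becomes positive at $d=2n$ and reaches the risk of a constant guess at $d=4n$.
\end{abstract}

\section*{Introduction}
Let $X\in\mathbb{R}^p$ and $Y\in\mathbb{R}^q$, with $p\le q$ and $d=p+q$, have a positive definite joint covariance matrix $\Sigma$, and write
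\[
\Sigma=\begin{bmatrix}\Sigma_1&\Psi\\ \Psi^\top&\Sigma_2\end{bmatrix},\qquad
\Sigma_0=\begin{bmatrix}\Sigma_1&0\\0&\Sigma_2\end{bmatrix},\qquad
R=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}=\begin{bmatrix}I_p&\Upsilon\\ \Upsilon^\top&I_q\end{bmatrix}.
\]
The singular values $\rho_1\ge\dots\ge\rho_p$ of $\Upsilon$ are the canonical correlations. The eigenvalues of the block-rescaled matrix $R$ are the $1\pm\rho_i$, together with $q-p$ ones. Call $f:[0,1]\to[0,1]$ \emph{admissible} if it is continuous and non-decreasing, with $f(0)=0$ and $f(1)=1$. Each such function defines a dependence coefficient
\[
\dep_f=\frac1p\sum_{i=1}^p f(\rho_i^2)\in[0,1],
\]
which is unchanged by invertible linear transformations of either block. The choice $f(x)=x$ gives $p^{-1}\tr(\Upsilon\Upsilon^\top)$, the adjusted RV coefficient of $R$. The choice
\[
f_\alpha(\rho^2)=\frac{2-(1+\rho)^\alpha-(1-\rho)^\alpha}{2-2^\alpha},\qquad 0<\alpha<1,
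\]
gives a multiple of $d-\tr R^\alpha$, which we denote by $\dep_\alpha$. In particular, $\dep_{1/2}$ is the squared Bures--Wasserstein distance between $R$ and $I_d$, divided by its largest possible value. This is the coefficient of \citet{MS22} applied to $R$, as proposed by \citet{M22}.

\section{Estimation of block-rescaled dependence coefficients}

We observe $n$ independent vectors with law $\normal(0,\Sigma)$; an unknown mean would cost one observation. Their two blocks form the columns of the $p\times n$ matrix $\Xb$ and of the $q\times n$ matrix $\Yb$. Let $S$ be the sum of their outer products, $S_0$ its block-diagonal part and, if $q\le n$, $\hat R=S_0^{-1/2}SS_0^{-1/2}$.

As a first step towards inference on $\dep_{1/2}$, \citet{M22} proved that the spectrum of $\hat R$ follows the arcsine law on $[0,2]$ when the blocks are independent, $p=q$ and $d/n\to1$, and asked what happens for dependent blocks. That theorem implies that the plug-in estimator tends to $(2+\sqrt2)(1-2\sqrt2/\pi)\approx0.34$ although the true value is $0$. One would therefore like to know when the coefficient can be estimated at all, and how well. This is measured by
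\[
\risk_f(n,p,q)=\inf_{\hat\dep}\ \sup_{\Sigma\succ0}\ \E_\Sigma\big|\hat\dep-\dep_f\big|,
\]
where the infimum runs over all estimators.

Earlier work on this model mostly goes from the population to the sample. The limiting law of the sample canonical correlations under independence is due to \citet{W80}; see \citet{BHXZ22} for several blocks and \citet{BHPZ19} for dependence of finite rank. For dependence of arbitrary rank it was found by \citet{BHHJZ22}, and \citet{Z23} removed the Gaussian assumption when $\lim d/n<1$ and the $\rho_i$ stay away from one. In the opposite direction, \citet{CTZM19} and \citet{TC19}, following \citet{Me08}, estimate distances between two covariance matrices consistently from independent samples larger than the dimension. Related problems are the estimation of a log-determinant \citep{CLZ15}, of a covariance spectrum \citep{KV17}, and of the explained variance in regression, where an unknown covariance is known to be an obstacle \citep{VG18}. We are not aware of earlier results on $\risk_f$ when both blocks grow with $n$.

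\subsection{Main results}
Informally: \textit{for blocks of equal size, the dimension does not slow down the estimation of $\dep_{1/2}$ until $d=n$. Only a logarithmic rate is possible between $d=n$ and $d=2n$. Between $d=2n$ and $d=4n$ the coefficient can only be located in an interval, and beyond $d=4n$ the data are useless in the worst case.}

\begin{thm}\label{thm:rate}
Let $0<\alpha<1$. For all $n\ge2$ and $p\ge1$, with $d=2p$,
\[
\risk_{f_\alpha}(n,p,p)\ \asymp\ \frac1{\sqrt{nd}}+\frac{(1-n/d)_+^{1+\alpha}}{(\log n)^{2\alpha}}+\Big(1-\frac{2n}{d}\Big)_+,
\]
where the implied constants depend only on $\alpha$.
\end{thm}

The Bures--Wasserstein coefficient can thus be estimated with error $1/n$ in the arcsine regime, uniformly over all $\Sigma$. The parametric rate $(nd)^{-1/2}$ holds exactly as long as $(d-n)_+=O(n^{1/3}(\log n)^{2/3})$. The second theorem identifies the constant in the last term and shows that it does not depend on the coefficient.

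\begin{thm}\label{thm:limit}
Let $f$ be admissible. For all $n$ and all $p\le q$,
\begin{equation}\label{eq:limit}
\risk_f(n,p,q)\ \ge\ \frac12\min\Big\{1,\ \frac{(p-n)_++(q-n)_+}{p}\Big\}.
\end{equation}
The difference between the two sides tends to zero if $n\to\infty$ and $\liminf p/n>0$.
\end{thm}

\begin{rmk}
If $q\ge n$, the rows of $\Yb$ span $\mathbb{R}^n$ and all sample canonical correlations equal one. Any estimator based on them has maximal risk at least $1/2$. Yet $\dep_{1/2}$ can be estimated at rate $1/\log n$ when $p=q=n$. Optimal estimators must therefore give up the invariance of the problem. That this can help for the general linear group goes back to Stein; see \citet{JS61}.
\end{rmk}

\begin{rmk}
The obstruction in Theorem~\ref{thm:limit} comes from the rescaling. If $p=q$ and $\Sigma_0=I_d$ is known, the average of $p^{-1}\langle X_k,X_l\rangle\langle Y_k,Y_l\rangle$ over pairs of distinct observations estimates $p^{-1}\tr(\Upsilon\Upsilon^\top)$ consistently, however large $p$ is.
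\end{rmk}

The upper bounds rest on a finite-sample relation between the spectra of $R$ and $\hat R$. Let $p=q$ and, for $0<u\le1$, define
\begin{equation}\label{eq:psi}
\psi(u)=\frac1p\sum_{i=1}^p\frac{t(1-\rho_i^2)}{1-t^2\rho_i^2},\qquad t=\frac{1-u}{1+u}.
\end{equation}
For $p<n$, define $\hat\psi$ in the same way from the sample canonical correlations, and put
\[
m=n-p,\qquad \kappa=\frac pm,\qquad \Lambda(y)=\frac{p(1-y)}{m-py}.
\]

\begin{prop}\label{prop:sub}
There is an absolute constant $C$ such that the following holds for $p=q<n$ and every $\Sigma\succ0$. If $0<u<1$ and $y=\psi(u)$ satisfies $m-py\ge16$, then
\[
\E\Big[\hat\psi\Big(u\,\frac{1-\kappa y}{1+\kappa y}\Big)-y\Big]^2\le C\,\frac{\Lambda(y)+\kappa^2}{p^2}.
\]
\end{prop}

For $d\le n-16$ the condition always holds and the right-hand side is $O(1/(np))$, however close the $\rho_i$ are to one. In that range, an optimal estimator of $\dep_\alpha$ is
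\begin{equation}\label{eq:est}
1-\frac{2^\alpha}{2-2^\alpha}\int_0^1\!\!\int_0^1\ind\Big\{\hat\psi\Big(u\,\frac{1-\kappa y}{1+\kappa y}\Big)>y\Big\}\,\diff y\,\beta(\diff u),
\end{equation}
where $\beta$ denotes the $\mathrm{Beta}(\alpha,1-\alpha)$ distribution.

\begin{rmk}
For independent blocks, $\psi(u)=t$. If $n/p\to D\ge2$, Proposition~\ref{prop:sub} gives, for small $s>0$ and in probability,
\[
\frac1d\tr\big(I_d+s(\hat R-I_d)\big)^{-1}\to\frac{2(D-1)}{D-2+\sqrt{D^2-4(D-1)s^2}}.
\]
This is the generating function of the moments of a Kesten--McKay law, as conjectured by \citet{M22}, and of the arcsine law if $D=2$. That limit can also be read off from \citet{W80}.
\end{rmk}

\subsection{Further conjecture and open problems}
For unequal blocks we obtain the limit of the risk but not the rate.
\begin{conj}
If $q/p$ stays bounded and $q\le n$, the rate in Theorem~\ref{thm:rate} remains valid with $d=p+q$.
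\end{conj}
Our lower bounds for $d>n$ use ill-conditioned blocks $\Sigma_1$ and $\Sigma_2$. It would be interesting to know how the risk depends on a bound on their condition numbers, and whether the upper bounds hold for non-Gaussian data.

\subsection{Main results derivation}
Below, $c$ and $C$ are positive constants that depend at most on $\alpha$ and may change from line to line. We take $p=q$, except in Lemmas~\ref{lem:inter} and~\ref{lem:hide} and in the proof of Theorem~\ref{thm:limit}.

Let $\lambda_1,\dots,\lambda_d$ be the numbers $(1\pm\rho_i)/(1\mp\rho_i)$. Then
\begin{equation}\label{eq:psi2}
\psi(u)=\frac1d\sum_{j=1}^d\frac{\lambda_j-u}{\lambda_j+u}=1-\frac2d\sum_{j=1}^d\frac{u}{\lambda_j+u}.
\end{equation}
Hence $\psi$ decreases strictly from $\psi(0)=1$ to $\psi(1)=0$. By \eqref{eq:psi} and by Jensen's inequality in \eqref{eq:psi2},
\begin{equation}\label{eq:psi3}
\psi(u)\le t\le1-u,\qquad -u\psi'(u)\le\tfrac12\big(1-\psi(u)^2\big).
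\end{equation}
The eigenvalues of $R$ are the $2\lambda_j/(1+\lambda_j)$. Euler's integral $(\frac{\lambda}{1+\lambda})^\alpha=\int\frac{\lambda}{\lambda+u}\,\beta(\diff u)$ therefore gives
\begin{equation}\label{eq:rep}
\dep_\alpha=1-\frac{2^\alpha}{2-2^\alpha}\int_0^1\psi\,\diff\beta.
\end{equation}

\subsubsection*{From the empirical spectrum to the population spectrum}
We use Gaussian integration by parts, a standard tool for random matrices \citep{PS11}. The identities are combined so that the main error terms are dominated by a term of the right sign. No lower bound on the spectrum of $S$ is then needed.

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
By invariance, assume that $\Sigma_0=I_d$. Let $J=\operatorname{diag}(I_p,-I_p)$, so that $J\Sigma J=2I-\Sigma$. Put
\[
v=u\,\frac{m-py}{m+py},\qquad A=S,\qquad B=vJSJ,\qquad G=(A+B)^{-1}.
\]
Since $A+B=2vS_0+(1-v)S$, both $G$ and $JGJ$ lie between $0$ and $(2v)^{-1}S_0^{-1}$. Define
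\[
k=n-\tr(AG)=m-p\hat\psi(v),\qquad \bar k=m-py,\qquad x=k-\bar k.
\]
Then $n-\tr(BG)=2m-k$, and we have to bound $\E x^2$.

\emph{Two identities.} Let $\chi$ be an affine function of $k$, with slope $\chi'$. For each observation $z$, integrate by parts in $\E[z\,(\chi Gz)^\top]$. The matrix with entries $\partial(Gz)_j/\partial z_i$ is
\[
G-(z^\top Gz)\,G-Gzz^\top G-v(z^\top JGz)\,JG-vJGzz^\top JG,
\]
and $\nabla_zk=-2(GBG-vJGAGJ)z$. The integration by parts is legitimate. Indeed, all terms are smooth outside the set $\{\det S_0=0\}$, which has codimension $m+1$, and are bounded by a polynomial in the data times $(1+\tr S_0^{-1})^3$. This is integrable because the diagonal entries of $S_0^{-1}$ are inverse chi-squared variables with $m+1\ge17$ degrees of freedom. The same fact gives $\E(\tr S_0^{-1})^2\le C\kappa^2$, and we recall that $\E S_0^{-1}=I/(m-1)$.

The two diagonal blocks of any power of $\hat R-I$ have the same trace, as $p=q$. Since $S_0^{1/2}GAS_0^{-1/2}$ is a function of $\hat R$, it follows that $\tr(JGA)=0$, and likewise $\tr(JGB)=0$. Summing over the observations, and repeating the computation with $\sqrt v\,Jz$ in place of $z$, we obtain
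\begin{equation}\label{eq:stein}
\begin{aligned}
\E[\chi AG]&=\Sigma\ \E\big[\chi\,(kG-U)+\chi'V\big],\\
\E[\chi BG]&=v(2I-\Sigma)\ \E\big[\chi\,((2m-k)G-U')+\chi'V'\big],
\end{aligned}
\end{equation}
where, with $\Omega=(GBG-vJGAGJ)A$,
\[
U=GAG+vJGAJG,\quad U'=GBG+JGJAG,\quad V=-2\Omega G,\quad V'=-2J\Omega JG.
\]
To compare these matrices with $G$, we may apply the congruence that turns $S_0$ into $I$, since it commutes with $J$. Then $A=\hat R$ and $J\hat RJ=2I-\hat R$, so all of them become functions of $\hat R$. The matrices $\Theta=AG$ and $\Theta'=J\Theta J$ lie between $0$ and $I$, and
\[
U=(\Theta+v\Theta')G,\qquad U'=(I-\Theta)G+\Theta JGJ,\qquad \Omega=\Theta(I-\Theta)-\Theta'(I-\Theta').
\]
In the original coordinates, we conclude that
\begin{equation}\label{eq:errors}
0\preceq U\preceq2G,\qquad 0\preceq U'\preceq G+(2v)^{-1}S_0^{-1},\qquad V'=-V,\qquad \pm V\preceq G/2.
\end{equation}

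\emph{A positive combination.} Take matrix entries in an orthonormal eigenbasis of $\Sigma$, with eigenvalues $a_j$. Put $b_j=v(2-a_j)\le2v$ and
\[
D_j=a_j\bar k+b_j(2m-\bar k),\qquad \theta_j=\frac{a_j\bar k}{D_j},\qquad w_j=\frac{a_jb_j}{D_j},\qquad W=2m\sum_jw_jG_{jj}\ge0.
\]
By the choice of $v$, we have $\theta_j=\lambda_j/(\lambda_j+u)$, so $\sum_j\theta_j=p(1+y)=n-\bar k$. As $AG+BG=I$,
\[
-x=\sum_j\big[(1-\theta_j)(AG)_{jj}-\theta_j(BG)_{jj}\big].
\]
Multiply by $x$ and apply \eqref{eq:stein} with $\chi=x$. Since $(1-\theta_j)a_j=(2m-\bar k)w_j$, $\theta_jb_j=\bar kw_j$ and $(2m-\bar k)k-\bar k(2m-k)=2mx$, the main terms add up to $\E[x^2W]$. By \eqref{eq:errors},
\[
\E[x^2(1+W)]\le\E\big[(2|x|+\tfrac12)W\big]+\E\big[|x|\tr S_0^{-1}\big].
\]
Young's inequality turns this into
\begin{equation}\label{eq:main}
\E[x^2(1+W)]\le5\,\E W+C\kappa^2.
\end{equation}

It remains to bound $\E W$. Adding the two identities \eqref{eq:stein} with $\chi=1$ gives
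\[
D_j\,\E G_{jj}\le2+(a_j+b_j)\,\E[(|x|+2)G_{jj}].
\]
Now $a_j+b_j\le D_j/\bar k$ because $\bar k\le m$, and
\[
2m\sum_j\frac{w_j}{D_j}=\frac{2m\sum_j\theta_j(1-\theta_j)}{\bar k(2m-\bar k)}\le\frac{2p(1-y)}{\bar k}=2\Lambda(y).
\]
Therefore $\E W\le4\Lambda(y)+\bar k^{-1}\E[(x^2+3)W]\le4\Lambda(y)+\bar k^{-1}(8\,\E W+C\kappa^2)$. As $\bar k\ge16$, we get $\E W\le8\Lambda(y)+C\kappa^2$, and \eqref{eq:main} completes the proof.
\end{proof}

The relation can be inverted by monotonicity alone.

\begin{lem}\label{lem:inv}
Let $0<y_*\le1$ satisfy $m-py_*\ge16$, let $L=\max_{[0,y_*]}\Lambda$, and define
\[
\tilde\psi(u)=\int_0^{y_*}\ind\Big\{\hat\psi\Big(u\,\frac{1-\kappa y}{1+\kappa y}\Big)>y\Big\}\,\diff y.
\]
Then $\E|\tilde\psi(u)-\psi(u)\wedge y_*|\le C\sqrt L\,(1+L)^{3/2}/p$ for every $u\in(0,1)$.
\end{lem}
\begin{proof}
Let $Q(y)=-\log\psi^{-1}(y)$ and $g(y)=\log\frac{1+\kappa y}{1-\kappa y}$. The derivative $g'(y)=2\kappa/(1-\kappa^2y^2)$ is increasing. By \eqref{eq:psi3}, $Q'(y)\ge2/(1-y^2)\ge g'(y)/(2L)$ on $(0,y_*)$. Since $\kappa=\Lambda(0)\le L$, Proposition~\ref{prop:sub} gives
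\[
\E\big[\hat\psi(e^{-Q(z)-g(z)})-z\big]^2\le\sigma^2:=CL(1+L)/p^2,\qquad 0<z<y_*.
\]
Put $y_0=\psi(u)\wedge y_*$ and $\eta=1/(1+4L)$.

If $0<y<y_0$, let $h=y_0-y$ and $z=y+\eta h$. Then
\[
g(z)-g(y)\le\eta hg'(z)\le(1-\eta)h\,g'(z)/(2L)\le Q(y_0)-Q(z).
\]
As $u\le e^{-Q(y_0)}$, we get $ue^{-g(y)}\le e^{-Q(z)-g(z)}$. The function $\hat\psi$ is non-increasing, so the indicator vanishes with probability at most $\sigma^2/(\eta h)^2$.

If $y_0<y<y_*$, then $u=e^{-Q(y_0)}$. Let $h=\min\{y-y_0,\kappa^{-1}-y\}$ and $z=y-\eta h$. We have $g'(y)\le2g'(y-h)$, and so
\[
g(y)-g(z)\le2\eta hg'(y-h)=(1-\eta)h\,g'(y-h)/(2L)\le Q(z)-Q(y_0).
\]
Hence the indicator equals one with probability at most $\sigma^2/(\eta h)^2$. Integrating $\min\{1,\sigma^2/(\eta h)^2\}$ over $y$ gives at most $C\sigma/\eta$.
\end{proof}

\subsubsection*{Approximation, extrapolation and deletion of coordinates}
When $d>n$, Lemma~\ref{lem:inv} recovers only part of $\psi$, and we reach the rest through polynomials. For an absolutely continuous $F$ on $[0,1]$, define the seminorm
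\[
e_K(F)=\min_{\deg P\le K}\int_0^1|F'-P'|,\qquad K\ge1.
\]
A minimiser with $P(0)=F(0)$ also satisfies $\|F-P\|_\infty\le e_K(F)$. Sup-norms are taken over $[0,1]$.

\begin{lem}\label{lem:approx}
For $b\ge0$, the function $F_b(x)=1/(1+bx)$ satisfies $e_K(F_b)\le C\min\{1,b/K^2\}$. Moreover, $e_K(f_\alpha)\le CK^{-2\alpha}$.
\end{lem}
\begin{proof}
A constant $P$ gives $e_K(F_b)\le1$. The function $H(y)=F_b(y^2)$ satisfies $\int|H'''|\le Cb$. By Jackson's theorem in $L^1[-1,1]$ \citep[Chapter~7]{DL93}, $H'$ is within $CK^{-2}\int|H'''|$ of a polynomial of degree at most $2K-1$, which may be taken odd. Its primitive has the form $P(y^2)$, and this proves the first claim.

By \eqref{eq:psi} and \eqref{eq:rep} with $p=1$, the function $1-f_\alpha(x)$ is a constant multiple of $\int t^{-1}(1-F_b(1-x))\,\beta(\diff u)$, where $b=t^2/(1-t^2)=(1-u)^2/(4u)$. Hence $e_K(f_\alpha)\le C\int\min\{1,1/(uK^2)\}\,\beta(\diff u)\le CK^{-2\alpha}$.
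\end{proof}

\begin{lem}\label{lem:extra}
There is an absolute constant $C_1\ge1$ with the following property. For every signed measure $\xi$ on $[0,1]$, of total variation $\|\xi\|$, every $0<s_0\le1/2$ and every polynomial $P$ of degree at most $K$,
\[
\Big|\int P\,\diff\xi\Big|\le C_1^K\|P\|_\infty\Big(s_0^{-K-1}\int_0^{s_0}\Big|\int\frac{\xi(\diff x)}{1-sx}\Big|\,\diff s+s_0^K\|\xi\|\Big).
\]
\end{lem}
\begin{proof}
Expansion in Legendre polynomials shows that the absolute values of the coefficients of a polynomial of degree at most $2K$ sum to at most $C^K$ times its norm in $L^1[0,1]$. The inner integral is $F(s)=\sum_j\xi_js^j$, where $\xi_j=\int x^j\diff\xi$. On $[0,s_0]$ it differs from its Taylor polynomial of degree $2K$ by at most $s_0^{2K}\|\xi\|$. Rescaling to $[0,1]$ gives $|\xi_j|s_0^j\le C^K(s_0^{-1}\int_0^{s_0}|F|+s_0^{2K}\|\xi\|)$ for $j\le K$. It remains to apply the coefficient bound to $P$.
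\end{proof}

We will twice use a \emph{minimum-distance fit}. Given a discrepancy between $\tilde\psi$ and functions of the form \eqref{eq:psi}, let $\rho^*$ be the first vector, in an enumeration of $(\mathbb{Q}\cap[0,1))^p$, whose function $\psi^*$ minimises it up to $1/n$. Our discrepancies are continuous in $\rho$, so that of $\psi^*$ exceeds that of the true $\psi$ by at most $1/n$.

\begin{lem}\label{lem:poly}
There is an absolute constant $c_1>0$ with the following property. Let $0<\eta\le1/2$, $n/4\le p\le(1-\eta)n$ and $1\le K\le c_1\log n/\log(1/\eta)$. For every polynomial $P$ of degree at most $K$, the quantity $p^{-1}\sum_iP(\rho_i^2)$ can be estimated with maximal risk at most $Cn^{-1/8}\|P\|_\infty$.
\end{lem}
\begin{proof}
The assumptions force $\eta\ge n^{-c_1}$ and $n\ge2^{1/c_1}$. For small $c_1$, Lemma~\ref{lem:inv} thus applies with $y_*=\eta/2$ and $L\le2/\eta$. For $t\le\eta/2$ we have $\psi\le y_*$. Regarding the functions as functions of $t$, the fit in $L^1([0,\eta/2],\diff t)$ satisfies
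\[
\E\int_0^{\eta/2}|\psi^*-\psi|\,\diff t\le\frac{C}{\eta n}.
\]
Let $\xi$ be the difference between the measures $p^{-1}\sum_i(1-\rho_i^2)\delta_{\rho_i^2}$ built from $\rho^*$ and from $\rho$. Then $\|\xi\|\le2$ and $\psi^*-\psi=t\int(1-t^2x)^{-1}\xi(\diff x)$. The error made by substituting $\rho^*$ for $\rho$ is $\int P_1\,\diff\xi$, where $P_1(x)=(P(x)-P(1))/(1-x)$. Markov's inequality for polynomials gives $\|P_1\|_\infty\le2K^2\|P\|_\infty$. Apply Lemma~\ref{lem:extra} with $s=t^2$ and $s_0=n^{-1/(4K)}\le\eta^{1/(4c_1)}\le\eta^2/4$. The risk is at most $C^K\|P\|_\infty(n^{-1/2+c_1}+n^{-1/4})$, and $C^K\le n^{1/8}$ if $c_1$ is small.
\end{proof}

\begin{lem}\label{lem:inter}
Delete $e$ coordinates in total from $X$ and $Y$, and let $\rho_i'$ be the canonical correlations of the remaining vectors. There is a function $N$ with values in $[0,e]$ such that
\[
\sum_iF(\rho_i^2)-\sum_iF(\rho_i'^2)=\int_0^1N\,\diff F
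\]
for every continuous $F$ of bounded variation with $F(0)=0$.
\end{lem}
\begin{proof}
In suitable orthonormal bases, the new matrix $\Upsilon$ is obtained from the old one by deleting $e$ rows or columns. By interlacing of singular values, $N(x)=\#\{i:\rho_i^2>x\}-\#\{i:\rho_i'^2>x\}$ lies in $[0,e]$.
\end{proof}

\subsubsection*{Two ways of hiding dependence}
Both constructions multiply $\Xb$ and $\Yb$ by random invertible matrices that are independent of the data. This defines a prior on $\Sigma$ and does not change the canonical correlations.

\begin{lem}\label{lem:hide}
Inequality \eqref{eq:limit} holds.
\end{lem}
\begin{proof}
Call a coordinate of $X$ or $Y$ hidden if its index exceeds $n$. If $p>n$, split $\Xb$ into its first $n$ rows $\Xb'$ and the other rows $\Xb''$. Replace $\Xb''$ by $\Xb''+\tau\Gamma\Xb'$, where $\Gamma$ has independent standard normal entries. As $\Xb'$ is almost surely invertible, $\Gamma\Xb'$ is a non-degenerate Gaussian matrix given the original data. Treat $\Yb$ in the same way, independently. By dominated convergence, setting the original hidden rows to zero changes the law of the new data by $o(1)$ in total variation as $\tau\to\infty$. Two models in which the non-hidden coordinates have the same joint law thus become indistinguishable.

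There are $e=\min\{p,(p-n)_++(q-n)_+\}$ disjoint pairs, each made of a coordinate of $X$ and a coordinate of $Y$, of which at least one is hidden. Compare $\Sigma=I_d$ with the model in which these pairs have correlation $\rho$ and nothing else is changed. The coefficients are $0$ and $ef(\rho^2)/p$. Estimators may be assumed to lie in $[0,1]$, so the minimax risk is at least $ef(\rho^2)/(2p)$. Let $\rho\uparrow1$.
\end{proof}

The second construction works as soon as $d$ exceeds $n$. Until the end of Lemma~\ref{lem:log}, let $n$ be large and
\begin{equation}\label{eq:range}
n^{-1/(1+\alpha)}\le\eps:=\frac{2p-n}{n}\le\frac15.
\end{equation}
Put
\[
r=\lfloor\eps n/4\rfloor,\qquad p_0=p-r+1,\qquad \ell=n-p_0,\qquad M=p+\ell,\qquad \nu=n-2\ell,
\]
so that $2n/5\le\ell\le n/2$ and $\eps n/2\le\nu\le\eps n$. Let $x_1,x_2\in\mathbb{R}^n$ and $g_1,g_2\in\mathbb{R}^p$ be independent standard normal vectors. Let $\omega$ be the cosine of the angle between the two vectors $v_i=(\sqrt{n/\ell}\,g_i,\,x_i)\in\mathbb{R}^{p+n}$, and define
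\[
T(x_1,x_2)=\E\big[(1-\omega^2)^{-M/2}\,\big|\,x_1,x_2\big].
\]
This kernel will control an $L^2$ distance between mixtures. The factor $\sqrt{n/\ell}$ is chosen so that all exponentially large terms cancel in the next proof. We write $\|\cdot\|_2$ for the $L^2$ norm under the law of $(x_1,x_2)$.

\begin{lem}\label{lem:kernel}
We have $\|T\|_2\le n$. Moreover, $\|T-T_0\|_2\le n^{-2}$ for some $T_0$ that is a polynomial in $x_1$ of degree at most $C\eps^{-1}\log n$.
\end{lem}
\begin{proof}
For a positive definite $2\times2$ matrix $\bB$, put $\Xi(\bB)=e^{2-\tr\bB}\det\bB$. A $2\times2$ Wishart matrix $W_k$ with $k$ degrees of freedom, normalised to have mean $I_2$, has density
\[
\gamma_k\,\Xi(\bB)^{k/2}(\det\bB)^{-3/2},\qquad \gamma_k=\frac{(k/2e)^k}{\Gamma_2(k/2)}=\frac{(k/e)^k}{4\pi(k-2)!}\asymp k^{3/2},
\]
where $\Gamma_2$ is the bivariate gamma function. Let $n\bB$ be the Gram matrix of $x_1,x_2$, let $g$ be the $p\times2$ matrix $(g_1,g_2)$, and put $\bH=(g^\top g+\ell\bB)/M$. This is a multiple of the Gram matrix of $v_1,v_2$. If $z_1,z_2$ are its diagonal entries, then
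\begin{equation}\label{eq:factor}
(1-\omega^2)^{-M/2}=\Xi(\bH)^{-M/2}\zeta(z_1)\zeta(z_2),\qquad \zeta(z)=(ze^{1-z})^{M/2}\le1.
\end{equation}

\emph{A change of measure.} The product of $\Xi(\bH)^{-M/2}$ and the density of $g$ is
\[
(2\pi)^{-p}(M/e)^M\,e^{\ell\tr\bB/2}\det(g^\top g+\ell\bB)^{-M/2}.
\]
As a function of $g$, this is a multiple of a matrix $t$ density, namely that of $gW_\ell^{-1/2}\bB^{1/2}$ with $W_\ell$ independent of $g$. Since
\[
\int\det(g^\top g+\ell\bB)^{-M/2}\diff g=\pi^p\,\frac{\Gamma_2(\ell/2)}{\Gamma_2(M/2)}\det(\ell\bB)^{-\ell/2},
\]
its total mass is $(\gamma_M/\gamma_\ell)\,\Xi(\bB)^{-\ell/2}$. The square of this mass, multiplied by the density of $\bB\sim W_n$, is the density of $W_\nu$ times $\gamma_M^2\gamma_n/(\gamma_\ell^2\gamma_\nu)\le n^2$. By Jensen's inequality, every $F\ge0$ thus satisfies
\begin{equation}\label{eq:tilt}
\big\|\E[\Xi(\bH)^{-M/2}F(\bH)\mid x_1,x_2]\big\|_2^2\le n^2\,\E F(\tilde\bH)^2,
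\end{equation}
where, with three independent Wishart matrices,
\[
\tilde\bH=W_\nu^{1/2}\Big(\frac\ell MI_2+\frac pMW_\ell^{-1/2}W_pW_\ell^{-1/2}\Big)W_\nu^{1/2}.
\]
Taking $F=1$ gives $\|T\|_2\le n$.

\emph{The polynomial.} Let $k=\lceil C_2\eps^{-1}\log n\rceil$, with $C_2$ to be chosen. By \eqref{eq:range}, $k=o(M)$. Expand $(1-\omega^2)^{-M/2}=\sum_jb_j\omega^{2j}$, where $b_j>0$. If $\omega^2\le k/(2M)$, the terms with $j>k$ make up a fraction of the sum that is at most
\[
2^{-k}\Big(\frac{1-\omega^2}{1-2\omega^2}\Big)^{M/2}\le2^{-k}e^{M\omega^2}\le0.9^k.
\]
Next, let $h(z)$ be the multiple of $\int_0^zs^k(1-s)^k\diff s$ for which $h(1)=1$. It is divisible by $z^k$, and $|1-h(z)|\le8^k(1\vee z)^k|1-z|^{k+1}$ for $z>0$. It follows that $\zeta(z)|1-h(z)|\le2^{-k}$. This is immediate if $|z-1|\le1/20$. Otherwise it holds because $\zeta(z)\le e^{-cM(1+z)}$, while $|1-h(z)|\le e^{Ck(1+z)}$.

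The function $h(z_1)\sum_{j\le k}b_j\omega^{2j}$ is a polynomial in $v_1$ of degree at most $4k+2$, with coefficients bounded in $v_2$. Let $T_0$ be its conditional expectation given $x_1,x_2$. By \eqref{eq:factor}, this function differs from $(1-\omega^2)^{-M/2}$ by at most
\[
\Xi(\bH)^{-M/2}\big(2\cdot0.9^k+\ind\{\omega^2>k/(2M)\}\big).
\]
We have $\Pr(\|W_j-I_2\|>s)\le Ce^{-cjs^2}$ for $0<s\le1$, and $p,\ell\ge\nu$. So the event in the indicator, evaluated at $\tilde\bH$, has probability at most $Ce^{-c\nu k/M}$. Now \eqref{eq:tilt} gives $\|T-T_0\|_2^2\le Cn^2e^{-c\eps k}$, which is at most $n^{-4}$ if $C_2$ is large.
\end{proof}

We combine this with moment matching \citep{LNS99,CL11}, changing one correlation at a time. Spectral values are also changed one by one in the sketching lower bound of \citet{Y26}. The search for priors that mimic a reduction by invariance goes back at least to \citet{GK64}.

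\begin{lem}\label{lem:log}
Under \eqref{eq:range} and for large $n$, $\risk_{f_\alpha}(n,p,p)\ge c\,\eps^{1+\alpha}(\log n)^{-2\alpha}$.
\end{lem}
\begin{proof}
\emph{The priors.} Let $K=\lceil C_3\log n\rceil$, with $C_3$ to be chosen. The uniform distance on $[0,1]$ from $x^\alpha$ to the polynomials of degree at most $K$ is at least $cK^{-2\alpha}$ \citep{B38}. By duality, there are two probability measures on $[0,1]$ whose first $K$ moments agree and whose moments of order $\alpha$ differ by at least $cK^{-2\alpha}$. Let $\mu_0,\mu_1$ be their images under $x\mapsto1-\eps(x+\tau)/2$, for a sufficiently small $\tau>0$. They have compact support in $[1-\eps,1)$ and the same first $K$ moments. By Taylor's formula, their integrals of $(1+\rho)^\alpha$ differ by at most $2\eps^K$. Hence
\begin{equation}\label{eq:gap}
\Big|\int f_\alpha(\rho^2)\,(\mu_0-\mu_1)(\diff\rho)\Big|\ge c\,\eps^\alpha K^{-2\alpha}.
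\end{equation}
Draw $\rho_1,\dots,\rho_r$ independently from $\mu_0$ under the first prior and from $\mu_1$ under the second, and let the other $\rho_i$ be zero. Generate $\Xb,\Yb$ with $\Sigma_0=I_d$ and $\Upsilon=\operatorname{diag}(\rho_i)$. The statistician observes $\Gamma^{-1}\Xb$ and $\Gamma'^{-1}\Yb$. Here $\Gamma,\Gamma'$ are independent $p\times p$ matrices with independent centred normal entries, of variance $n/\ell$ in the first $r$ rows and of variance one in the others. We claim that the two resulting laws of the observations are within $C/n$ in total variation.

\emph{Reduction to one pair.} It suffices to bound by $Cn^{-2}$ the effect of changing the law of a single $\rho_i$, $i\le r$, from $\mu_0$ to $\mu_1$. The observations are functions of the row spaces of $[\Gamma\ \Xb]$ and $[\Gamma'\ \Yb]$. Reveal the rows with index $j\le r$, $j\ne i$, of both matrices, as well as the spans $V,V'\subset\mathbb{R}^{p+n}$ of their remaining $p_0$ rows. The revealed rows are independent of $(V,V')$ and their law is not affected. So only the law of $(V,V')$ matters.

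Given the $i$-th rows $v$ and $v'$, the spaces $V$ and $V'$ are independent and uniform among the $p_0$-dimensional subspaces containing $v$ and $v'$. Let $\phi_0,\phi_1$ be the two densities of $(v/|v|,v'/|v'|)$ with respect to the uniform law; they are bounded. The corresponding densities $L_0,L_1$ of $(V,V')$ with respect to the uniform law are the averages of $\phi_0,\phi_1$ over the product of the unit spheres of $V$ and $V'$.

\emph{The $L^2$ distance.} In dimension $j$, the inner product $\omega$ of two independent uniform unit vectors has density proportional to $(1-\omega^2)^{(j-3)/2}$. Consider two independent uniform unit vectors in a uniform $p_0$-dimensional subspace of $\mathbb{R}^{p+n}$. By rotation invariance, their joint law has density $c_*(1-\omega^2)^{-M/2}$ with respect to the uniform law, and necessarily $c_*\le1$. Expanding the square and integrating out the first $p$ coordinates of the rows, we obtain
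\[
\int(L_0-L_1)^2=c_*^2\,\E\big[T(x_1,x_2)\,T(y_1,y_2)\,\mathcal{M}(x_1,y_1)\,\mathcal{M}(x_2,y_2)\big].
\]
Here $x_1,x_2,y_1,y_2$ are independent $\normal(0,I_n)$ vectors, and $\mathcal{M}$ is the difference between the two densities, with respect to $\normal(0,I_{2n})$, of the pair of $i$-th rows of $\Xb$ and $\Yb$.

View $T$ and $\mathcal{M}$ as symmetric integral operators on $L^2(\normal(0,I_n))$. The last expectation is $\tr(\mathcal{M}T\mathcal{M}T)\le\|\mathcal{M}T\|_{\mathrm{HS}}^2$. By Mehler's formula, $\mathcal{M}$ multiplies the Hermite polynomials of degree $j$ by $m_j=\int\rho^j\,(\mu_0-\mu_1)(\diff\rho)\in[-1,1]$. For $j\le C\eps^{-1}\log n$, Taylor's formula at $\rho=1$ gives
\[
|m_j|\le2\binom jK\eps^K\le2(ej\eps/K)^K\le n^{-3},
\]
provided that $C_3$ is large. By Lemma~\ref{lem:kernel}, $\|\mathcal{M}T\|_{\mathrm{HS}}\le\|T-T_0\|_2+n^{-3}\|T_0\|_2\le3n^{-2}$. This proves the claim.

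\emph{Conclusion.} By \eqref{eq:gap}, the prior means of $\dep_\alpha$ differ by some $\Delta\ge c(r/p)\eps^\alpha K^{-2\alpha}$. Its prior standard deviations are at most $C\sqrt r\,\eps^\alpha/p$, which is $o(\Delta)$ because $r$ grows at least like a power of $n$. An estimator with maximal risk below $\Delta/8$ would then yield a test between the priors with both error probabilities at most $1/4+o(1)$, contradicting the claim. Finally, $r/p\asymp\eps$.
\end{proof}

\subsubsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $\risk(n,p)=\risk_{f_\alpha}(n,p,p)$.

\emph{Lower bound.} Take $\Sigma_0=I_d$ and $\Upsilon=\rho I_p$, with $\rho=1/2$ or $\rho=1/2+c/\sqrt{np}$. The data are $np$ independent bivariate normal pairs, so the Kullback--Leibler divergence is bounded, and the two-point method gives $\risk(n,p)\ge c/\sqrt{np}$. Lemma~\ref{lem:hide} gives $\risk(n,p)\ge\frac12(1-2n/d)_+$. Since $\risk(n,p)\le1/2$, these two bounds prove the theorem when $n$ is bounded or $p>2n$. From now on $n$ is large.

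If $2p-n<n^{\alpha/(1+\alpha)}$, the middle term of the rate is dominated by the first. In the range \eqref{eq:range} it is given by Lemma~\ref{lem:log}. Appending independent noise coordinates to both blocks shows that $\risk(n,p)\ge(p'/p)\,\risk(n,p')$ for $p'\le p$. Taking $p'=\lfloor3n/5\rfloor$ covers the remaining range $3n/5<p\le2n$.

\emph{Upper bound for $d\le n-16$.} Apply Lemma~\ref{lem:inv} with $y_*=1$, for which $L=\kappa\le2p/n\le1$. By \eqref{eq:rep}, the estimator \eqref{eq:est} has risk at most $C/\sqrt{np}$.

\emph{Upper bound for $n-16<d\le1.05\,n$.} Let $\delta=(2(d-n)_++16)/p\le1/4$ and $y_*=1-\delta$. For $y\le y_*$, the number $m-py=n-d+p(1-y)$ is at least $16$ and at least $p(1-y)/2$. So Lemma~\ref{lem:inv} applies with $L\le2$. Take the fit for the discrepancy $\int|\tilde\psi-\psi^*\wedge y_*|\,u^{-\alpha/2}\beta(\diff u)$. The weight is integrable, so
\[
\E\Delta\le\frac Cn,\qquad\text{where}\quad \Delta=\int|\psi^*\wedge y_*-\psi\wedge y_*|\,u^{-\alpha/2}\beta(\diff u).
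\]
We estimate $\dep_\alpha$ by its value at $\rho^*$. By \eqref{eq:rep}, we must bound $\int(\psi^*-\psi)\,\diff\beta$.

Let $u_0>0$ be the smallest point at which both $\psi$ and $\psi^*$ are at most $y_*$. By \eqref{eq:psi3}, $u_0\le\delta$. The interval $[u_0,1]$ contributes at most $\Delta$, and
\[
\Delta_0:=\frac1{u_0}\int_{u_0}^{2u_0}|\psi^*-\psi|\,\diff u\le Cu_0^{-\alpha/2}\Delta.
\]
Consider the measure with mass $\frac2d\frac{u_0}{\lambda_j+u_0}$ at each point $\frac{\lambda_j}{\lambda_j+u_0}$. Its total mass is $1-\psi(u_0)$. Subtract its analogue for $\psi^*$ and call the difference $\xi$. By \eqref{eq:psi2},
\[
\psi^*(u)-\psi(u)=\int\frac{\xi(\diff x)}{1-(1-u_0/u)x}.
\]
One of the increasing functions $1-\psi$ and $1-\psi^*$ equals $\delta$ at $u_0$, and by \eqref{eq:psi2} it is at most $2\delta$ on $[u_0,2u_0]$. The other is then at most $2\delta+\Delta_0$ at $u_0$. Hence $\|\xi\|\le3\delta+\Delta_0$.

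The interval $(0,u_0)$ contributes $\int F\,\diff\xi$, where $F=\int_0^{u_0}F_{u_0/u-1}\,\beta(\diff u)$. We have $\|F\|_\infty\le Cu_0^\alpha$ and, by Lemma~\ref{lem:approx}, $e_K(F)\le Cu_0^\alpha K^{-2\alpha}$. Replace $F$ by its approximating polynomial and apply Lemma~\ref{lem:extra} with $s=1-u_0/u$ and $s_0=1/(2C_1)$. This gives
\[
\Big|\int F\,\diff\xi\Big|\le Cu_0^\alpha\big((K^{-2\alpha}+2^{-K})\|\xi\|+C^K\Delta_0\big)\le C\delta^{1+\alpha}K^{-2\alpha}+C_4^K\delta^{\alpha/2}\Delta.
\]
Choose $K=\lfloor c\log n\rfloor$ with $C_4^K\le n^{\alpha/4}$. The expectation of the last term is at most $C/n$ if $\delta\le n^{-1/2}$, and at most $C\delta^{1+\alpha}n^{-1/2}$ otherwise. The risk is therefore at most $C/n+C\delta^{1+\alpha}(\log n)^{-2\alpha}$. As $\delta\le C(1-n/d)_++C/n$, this is the required bound.

\emph{Upper bound for $1.05\,n<d\le2n$.} We reveal the coordinates in groups of geometrically decreasing size, and use polynomials of lower degree for the later groups. Let $\Phi_j(F)$ be the sum of the values of $F$ at the squared canonical correlations between the first $j$ coordinates of $X$ and the first $j$ coordinates of $Y$. Thus $p\dep_\alpha=\Phi_p(f_\alpha)$. Put $j_0=0$ and, for $1\le l\le l_*=\lceil2\log_2\log n\rceil$,
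\[
j_l=p\wedge\lfloor(1-2^{-l})n\rfloor,\qquad K_l=\lfloor c_1(\log n)/l\rfloor\ge1.
\]
Let $P_l$ attain $e_{K_l}(f_\alpha)$, with $P_l(0)=0$, so that $\|P_l\|_\infty\le C$. By Lemmas~\ref{lem:approx} and~\ref{lem:inter},
\begin{align*}
\Big|\Phi_p(f_\alpha)-\sum_{l=1}^{l_*}\big[\Phi_{j_l}(P_l)-\Phi_{j_{l-1}}(P_l)\big]\Big|
&\le2(p-j_{l_*})+2\sum_{l=1}^{l_*}(j_l-j_{l-1})\,e_{K_l}(f_\alpha)\\
&\le\frac{Cn}{(\log n)^2}+Cn\sum_{l\ge1}2^{-l}\Big(\frac l{\log n}\Big)^{2\alpha}\le\frac{Cn}{(\log n)^{2\alpha}}.
\end{align*}
By Lemma~\ref{lem:poly} with $\eta=2^{-l}$, the $l$-th bracket can be estimated with risk at most $Cn^{7/8}$. Summing and dividing by $p$ gives $\risk(n,p)\le C(\log n)^{-2\alpha}$.

\emph{Upper bound for $d>2n$.} Keep $n$ coordinates of each block. Lemma~\ref{lem:inter} gives $\risk(n,p)\le\risk(n,n)+2(1-n/p)$, and the previous case concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
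The inequality is Lemma~\ref{lem:hide}. For the converse, fix $0<\eta\le1/2$ and let $j=\lfloor(1-\eta)n\rfloor$. Bring both blocks to size $j$, by deleting coordinates or by appending independent noise. The number of deleted coordinates is
\[
e\le(p-n)_++(q-n)_++2\eta n+2.
\]
Let $\Phi$ be the sum of the values of $f$ at the squared canonical correlations of the new blocks. Noise only adds zero correlations, so Lemma~\ref{lem:inter} gives $\Phi\le p\dep_f\le\Phi+e$. By the Weierstrass theorem and Lemma~\ref{lem:poly}, there is an estimator $\hat\Phi$ of $\Phi$ with maximal risk $o(n)$. The estimator $(\hat\Phi+e/2)/p$ then has maximal risk at most $e/(2p)+o(1)$, while the constant $1/2$ has maximal risk $1/2$. Since $\liminf p/n>0$, letting $\eta\downarrow0$ completes the proof.
\end{proof}

\end{document}
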